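\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Exact Failure Condition of Numerical Integration for Time-optimal Trajectory Planning Along a Specified Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines when the Numerical Integration (\emph{NI}) method fails under torque and velocity constraints. Shen, Zhang and Fang showed that it fails if the torque-only optimal trajectory exceeds the velocity limit and no discontinuity or zero-inertia switch point lies on that limit. We give a \emph{necessary and sufficient} condition for their run-and-test form of the method. We assume piecewise $C^1$ data, finitely many zero-inertia points, torque bounds that can be met strictly at zero speed, and a finite list of switch points containing the classical ones. If the data are continuous and the velocity limit has no convex corner, their first condition alone is equivalent to failure. In general, the torque-only optimum must first be capped at finitely many explicit points. For feasible problems we also determine when the optimum is not bang-bang. In that case the best bang-bang trajectory with $n$ accelerate--decelerate phases loses time $(\Lambda+o(1))/n$, with an explicit constant $\Lambda>0$. Closed-form unicycle examples illustrate the results.
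\end{abstract}

\section{Introduction}

Once a geometric path has been chosen, minimum-time planning reduces to selecting a curve in the plane of the path coordinate $s$ and the path velocity $\dot s$. The \emph{NI} method \cite{Shin,Bobrow} assembles this curve from arcs of extreme acceleration, issued from switch points on the maximum velocity curve. These switch points are classified and analyzed in \cite{Pfeiffer,Slotine,Shiller,Pham}.

The method was designed for torque constraints, and it can break down when a velocity limit $V$ is added \cite{Zlajpah,Lamiraux}. The closest result to ours is due to Shen, Zhang and Fang \cite[Property 6]{Shen}. With $T$ denoting the torque-only optimal trajectory, they show that \emph{NI} fails if both of the following hold:
\begin{itemize}
\item[$C_1$:] $V(s)<T(s)$ for some $s$;
\item[$C_2$:] no discontinuity or zero-inertia switch point lies on the part of $V$ below the torque-induced maximum velocity curve.
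\end{itemize}
This condition is only sufficient. It gives no information when, for example, a vehicle passes an inflection point where its speed limit is the binding one. The exact test offered in \cite{Shen} is to execute the method and inspect the output.

Other work has concentrated on avoiding the failure. The methods in \cite{Zlajpah,Kunz,Pham} let the trajectory slide along $V$, and \cite{Shen18} gives a complete algorithm of this kind. Discretized problems are solved by convex optimization \cite{Verscheure} or by reachability analysis \cite{TOPPRA,RDDP}. The continuous optimum is identified as the greatest feasible profile in \cite{Consolini,Spasojevic}. To our knowledge, none of these works gives an exact counterpart of $C_1$--$C_2$, or the cost of remaining bang-bang.

Under the assumptions (H1)--(H3) of Section II-A, this letter proves the following.
\begin{enumerate}
\item For every finite list of switch points containing the classical ones, \emph{Property \ref{main}} gives a necessary and sufficient failure condition. It reduces to $C_1$ unless the list contains a \emph{notch}, which is a jump or convex corner of $V$, or a jump of the acceleration bounds on $V$. This yields the result of \cite{Shen} together with its converse, and removes $C_2$ when there is no notch.
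\item For feasible problems, \emph{Property \ref{slide}} decides whether the optimum contains an arc with no saturated torque. If it does, no choice of switch points can repair \emph{NI}.
\item For feasible problems, \emph{Property \ref{loss}} gives the exact leading term of the least time lost by bang-bang trajectories as their number of switches grows.
\end{enumerate}

Section II fixes the setting and the algorithm. Section III states the properties and proves the three main ones. Section IV treats a unicycle, and Section V concludes. The auxiliary proofs are in the Appendix.

\section{Numerical Integration}

\subsection{Time-optimal Path-constrained Trajectory Planning}

The path is parametrized by $s\in[0,s_e]$, the end velocities $\dot s_0,\dot s_e$ are given, and the constraints are
\begin{equation}\label{con}
\bm A(s)\ddot s+\bm B(s)\dot s^2+\bm C(s)\le\bm 0,\qquad \dot s\le V(s).
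\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item[(H1)] Finitely many \emph{knots} divide $[0,s_e]$ into closed \emph{pieces}. On each piece $\bm A,\bm B,\bm C$ are $C^1$, and each entry $A_i$ has finitely many zeros, the \emph{zero-inertia points}. The rows may differ between pieces.
\item[(H2)] At every $s$ of every piece, $\bm A(s)$ has a positive and a negative entry, and $\bm A(s)\ddot s+\bm C(s)<\bm 0$ for some $\ddot s$.
\item[(H3)] Finitely many \emph{breakpoints} divide $[0,s_e]$ into closed intervals on which $V$ is positive and $C^1$. Jumps are allowed.
\end{itemize}
A row whose $A_i$ vanishes on a whole piece constrains only the velocity there, and should be included in $V$. Zero-inertia points of any order are allowed.

\subsection{Notations}

As in \cite{Pfeiffer,Verscheure}, we use $x=\dot s^2$, so that $x'=dx/ds=2\ddot s$.

$F,a,b$: For real $x$, the set of admissible slopes is
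\[
F(s,x)=\{u:\tfrac12\bm A(s)u+\bm B(s)x+\bm C(s)\le\bm 0\}.
\]
When nonempty, it equals $[a(s,x),b(s,x)]$, where
\[
a=\max_{A_i<0}\frac{-2(B_ix+C_i)}{A_i},\quad
b=\min_{A_i>0}\frac{-2(B_ix+C_i)}{A_i}.
\]
The extreme path accelerations are $\alpha=a/2$ and $\beta=b/2$.

$M,W,U$: We put
\[
M(s)=\sup\{x\ge0:F(s,x)\ne\emptyset\},
\]
$W=V^2$ and $U=\min(M,W)$. Thus $M$ and $U$ are the squares of the curves $MVC$ and $MVC^*$ of \cite{Shen}, with the rows having $A_i=0$ taken into account at zero-inertia points. The part of $MVC^*$ where $W<M$ is $MVC^\dagger$. At knots and breakpoints, $M$ and $W$ take the smaller of their one-sided values. We assume $\dot s_0^2\le U(0)$ and $\dot s_e^2\le U(s_e)$.

\emph{Motion, profile, arch}: A motion is a Lipschitz function $x\ge0$ on an interval with $x'\in F(s,x)$ almost everywhere (a.e.). It is an $\alpha$-profile if $x'=a(s,x)$ a.e., and a $\beta$-profile if $x'=b(s,x)$ a.e. An arch is a $\beta$-profile followed by an $\alpha$-profile. Either part may have length zero, and their junction is the \emph{peak}.

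\emph{Trajectory}: A motion on $[0,s_e]$ with end values $\dot s_0^2,\dot s_e^2$ that is positive on $(0,s_e)$. It is \emph{feasible} if $x\le W$. Its duration is $\int_0^{s_e}x^{-1/2}ds$.

$X_E,X$: For $E\subset[0,s_e]$, $X_E$ is the pointwise greatest trajectory satisfying $x\le W$ on $E$ (see \emph{Property \ref{great}}). Hence $X_\emptyset=T^2$, and $X=X_{[0,s_e]}$ is the time-optimal feasible trajectory.

\emph{Tangent point}: A point $s\in(0,s_e)$, neither a knot nor a zero-inertia point, at which $M$ is finite and differentiable and $M'=a(s,M)=b(s,M)$.

$\Sigma$: The finite list of switch points in $(0,s_e)$ used by the algorithm. It is \emph{complete} if it contains every $\sigma\in(0,s_e)$ with $M(\sigma)\le W(\sigma)$ that is a knot, a zero-inertia point, or a boundary point of the set of tangent points. These are the three classical types \cite{Slotine}. Every knot is counted as a discontinuity point, since $M$ may have a corner there. No condition is placed on which points of $MVC^\dagger$ are listed.

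$K$: The finite set of \emph{notches}. A point $s\in(0,s_e)$ with $W(s)<M(s)$ is a notch if
\begin{itemize}
\item $V$ jumps at $s$, or $V'(s-)<V'(s+)$, or
\item $s$ is a knot and the two adjacent pieces give different values of $a(s,W(s))$ or of $b(s,W(s))$.
\end{itemize}

$S$: The open set of points $s\in(0,s_e)$, other than knots and breakpoints, such that $X=W<M$ near $s$ and $a(s,W)<W'<b(s,W)$ at $s$. Its components are the \emph{sliding arcs}.

\subsection{Numerical Integration Algorithm}

We use the run-and-test form of \emph{NI}, by which \cite{Shen} decides failure, with exact integration. Put $\omega(0)=\dot s_0^2$, $\omega(s_e)=\dot s_e^2$ and $\omega(\sigma)=U(\sigma)$ for $\sigma\in\Sigma$. The algorithm maintains a motion $Y$ on $[0,\ell]$. Initially $p=\ell=0$ and $Y(0)=\omega(0)$.

\smallskip\noindent\textbf{NI-1.} Take the longest $\beta$-profile $y$ on an interval $[p,h]$ with $y(p)=\omega(p)$ and $y\le U$ on $(p,h)$. If $y$ vanishes in $(0,s_e)$, report failure. If $p=0$ or the last \textbf{NI-2} connected, append $y$ to $Y$ and set $\ell=h$.

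\smallskip\noindent\textbf{NI-2.} Let $q$ be the least point of $\Sigma\cup\{s_e\}$ with $q>p$ and $q\ge h$. Take the longest $\alpha$-profile $z$ on an interval $[g,q]$ with $z(q)=\omega(q)$ and $z\le U$ on $(g,q)$. If $z$ meets $Y$, the step \emph{connects}: replace $Y$ by $z$ from their last meeting point onward, and set $\ell=q$.

\smallskip\noindent\textbf{NI-3.} If $q<s_e$, set $p=q$ and return to \textbf{NI-1}. If $q=s_e$, the method \emph{succeeds} when the last \textbf{NI-2} connected and $Y>0$ on $(0,s_e)$. Otherwise it \emph{fails}.

\smallskip
The profiles may have length zero, and they are unique by \emph{Property \ref{comp}}. During a run $\ell$ never decreases, and $Y\le U$ on $(0,\ell)$. A successful output is therefore a feasible trajectory.

\begin{remark}
A complete list exists whenever $\bm A,\bm B,\bm C$ are analytic on each closed piece; compare \cite{Shin}. Indeed, away from zero-inertia points each pair of rows bounds $x$, if at all, by a quotient of analytic functions. The path thus splits into finitely many intervals on which $M$ is infinite or is given by one pair. On each of them the tangency equation holds identically or at finitely many points.
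\end{remark}

\section{Properties}

\emph{Properties \ref{comp}--\ref{dagger}} are tools, and are proved in Appendices A--E. \emph{Properties \ref{main}--\ref{loss}} are the main results.

\subsection{Properties of $\alpha$-profiles and $\beta$-profiles}

Comparison of profiles is classical \cite{Bobrow,AVP,Shen}. We need a form that remains valid on $MVC$ and across zero-inertia points, where $a$ and $b$ need not be Lipschitz or even continuous.

\begin{property}\label{comp}
(i) There is $L$ such that $|u|\le L(1+|x|)$ for all $u\in F(s,x)$. On each piece, $M$ is continuous with values in $(0,\infty]$. Over each piece, $a$ is lower and $b$ is upper semicontinuous on $\{0\le x\le M\}$, and both are continuous with $a<b$ on $\{0\le x<M\}$.

(ii) Let $x,y$ be motions on $[t,t']$. Then $x\le y$ if $y$ is a $\beta$-profile and $x(t)\le y(t)$, or if $y$ is an $\alpha$-profile and $x(t')\le y(t')$.
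\end{property}

In particular, $M,W,U$ are lower semicontinuous, and every trajectory satisfies $x\le M$ everywhere. The next property adapts the lattice argument of \cite{Consolini,Spasojevic}.

\begin{property}\label{great}
If some trajectory satisfies $x\le W$ on $E$, then $X_E$ exists.
\end{property}

\begin{property}\label{arch}
(i) Let $E$ be finite or equal to $[0,s_e]$, let $X_E$ exist, and let $s\in(0,s_e)$ satisfy $X_E(s)<M(s)$. If $s\notin E$ or $X_E(s)<W(s)$, then $X_E$ is an arch near $s$.

(ii) Let $x$ be a motion on $[t,t']$ with $x<M$ on $(t,t')$. If $x$ is an arch near each point of $(t,t')$, it is an arch on $[t,t']$.

(iii) Let $x\le\tilde x$ be trajectories. If $x$ is an arch near each point where $x<\tilde x$, then $x=\tilde x$.
\end{property}

\subsection{Properties of Switch Points}

The first property is the classical tangency condition \cite{Slotine}, in a form that allows intervals of tangent points.

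\begin{property}\label{tang}
Let $s\in(0,s_e)$ be neither a knot nor a zero-inertia point, and let a trajectory satisfy $x(s)=M(s)$. Then $s$ is a tangent point. If $s$ is interior to the set of tangent points, then $x=M$ near $s$.
\end{property}

The second property is what allows $C_2$ to be dropped. Away from notches, the optimum cannot turn from deceleration to acceleration on $MVC^\dagger$ without sliding, even at a zero-inertia point.

\begin{property}\label{dagger}
Suppose that $X$ exists.

(i) $X'\in\{a(s,X),b(s,X)\}$ a.e.\ outside $S$.

(ii) If $S=\emptyset$, then $X$ is an arch near every $s\in(0,s_e)\setminus K$ with $X(s)=W(s)<M(s)$.
\end{property}

\subsection{Properties of NI with Kinematic Constraints}

\begin{property}\label{main}
Assume (H1)--(H3). Let $\Sigma$ be a finite list, put $N=\Sigma\cap K$, and consider the condition
\begin{itemize}
\item[$C^*$:] $X_N$ does not exist, or $W(s)<X_N(s)$ for some $s$.
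\end{itemize}
If $C^*$ holds, NI fails. If $\Sigma$ is complete, NI fails if and only if $C^*$ holds. Whenever NI succeeds, its output is $X=X_N$.

In particular, if $T$ exists and $\Sigma$ is complete and contains no notch, then NI fails if and only if $C_1$ holds.
\end{property}

\begin{proof}
Steps 1--2 show that success excludes $C^*$. Steps 3--4 prove the converse for complete lists.

\emph{Step 1: A successful output equals $X_\Sigma$.}

If $X_\Sigma$ exists, then $X_\Sigma\le\omega$ on $\Sigma\cup\{0,s_e\}$. By \emph{Property \ref{comp}}(ii), all profiles generated in a run satisfy
\begin{equation}\label{dom}
y\ge X_\Sigma,\quad z\ge X_\Sigma,\quad\text{and hence}\quad Y\ge X_\Sigma.
\end{equation}
Suppose that the run succeeds. Then $Y$ is feasible, so $X$, $X_\Sigma$ and $X_N$ exist and $Y\le X\le X_\Sigma\le X_N$. With (\ref{dom}), this gives $Y=X=X_\Sigma$. As $Y$ consists of profiles, $S=\emptyset$.

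\emph{Step 2: Only the notches in $\Sigma$ matter.}

Still assuming success, let $X(s)<X_N(s)$. Then $s\in(0,s_e)$ and $X(s)<M(s)$. If $s\notin\Sigma$ or $X(s)<W(s)$, then $X=X_\Sigma$ is an arch near $s$ by \emph{Property \ref{arch}}(i). Otherwise $s\in\Sigma$ and $X(s)=W(s)<X_N(s)$. This forces $s\notin N$, so $s\notin K$, and $X$ is an arch near $s$ by \emph{Property \ref{dagger}}(ii). \emph{Property \ref{arch}}(iii) now gives $X_N=X\le W$. Thus $C^*$ is false.

\emph{Step 3: If $C^*$ is false, $X$ is a chain of arches joined at listed points.}

From now on let $\Sigma$ be complete and $C^*$ false. Then $X_N$ is feasible, so $X_N=X_\Sigma=X$. Let
\[
0=\sigma_0<\sigma_1<\dots<\sigma_k=s_e
\]
be the points of $\Sigma\cup\{0,s_e\}$ where $X=\omega$. Fix $I=(\sigma_j,\sigma_{j+1})$. Then $X<U$ on $\Sigma\cap I$.

The set $Z=\{s\in I:X(s)=M(s)\}$ is closed in $I$. A point $s\in Z$ has $M(s)\le W(s)$ and is not in $\Sigma$. By completeness it is not a knot, a zero-inertia point, or a boundary point of the set of tangent points. By \emph{Property \ref{tang}} it is a tangent point, hence an interior one, and $X=M$ near $s$. So $Z$ is also open.

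If $Z=I$, then $X'=M'=b(s,X)$ on $I$. If $Z=\emptyset$, \emph{Property \ref{arch}}(i)--(ii) applies to $X_\Sigma$. In both cases $X$ is an arch on $[\sigma_j,\sigma_{j+1}]$. Call its peak $\tau_j$.

\emph{Step 4: NI recovers every arch.}

By (\ref{dom}), no generated profile vanishes in $(0,s_e)$. We prove the following for $0\le j<k$ by induction.
\begin{itemize}
\item[$P_j$:] Some execution of \textbf{NI-1} appends a profile $y$ on $[p,h]$ with $p\le\sigma_j\le h$ and $y(\sigma_j)=X(\sigma_j)$.
\end{itemize}
The first execution gives $P_0$. Assume $P_j$. If $p<\sigma_j=h$, the next \textbf{NI-2} has $q=\sigma_j$ and connects at once, and then $P_j$ holds again with $p=\sigma_j$. We may therefore assume that all later values of $q$ exceed $\sigma_j$.

Since $X$ is a $\beta$-profile on $[\sigma_j,\tau_j]$ with $X\le U$, uniqueness and maximal length give $\ell=h\ge\tau_j$ and
\begin{equation}\label{peak}
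Y(\tau_j)=X(\tau_j).
\end{equation}
This equality persists. After any later change of $Y$ we have $\ell\ge\tau_j$ and $\ell>\sigma_j$, so $Y(\sigma_j)\le\omega(\sigma_j)=X(\sigma_j)$. Comparison gives $Y(\tau_j)\le X(\tau_j)$, and (\ref{dom}) gives the reverse inequality.

If $h>\sigma_{j+1}$, then $j+1<k$ and $X\le y\le U=X$ at $\sigma_{j+1}$. This is $P_{j+1}$.

Otherwise the next $q$ lies in $[\tau_j,\sigma_{j+1}]$. Suppose $q<\sigma_{j+1}$, so that $\omega(q)>X(q)$. The $\beta$-profile issued from $q$ cannot pass beyond $\sigma_{j+1}$. If it did, its value there would be at most $U(\sigma_{j+1})=X(\sigma_{j+1})$, and backward comparison with the $\alpha$-profile $X$ would give $\omega(q)\le X(q)$. Hence the following $q$ is again at most $\sigma_{j+1}$.

After finitely many passes, $q=\sigma_{j+1}$. The $\alpha$-profile issued there coincides with $X$ on $[\tau_j,\sigma_{j+1}]$, so it connects by (\ref{peak}). If $j+1<k$, the next \textbf{NI-1} gives $P_{j+1}$. If $j+1=k$, the method succeeds.
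\end{proof}

\begin{remark}
Under $C_2$ the list used in \cite{Shen} has no point on $MVC^\dagger$, so $N=\emptyset$ and $C^*$ is $C_1$. Thus \emph{Property \ref{main}} contains \cite[Property 6]{Shen} in the present setting. Moreover, $K=\emptyset$ whenever $\bm A,\bm B,\bm C$ are continuous and $V$ is locally a minimum of finitely many $C^1$ functions. Constant joint velocity bounds along a regular $C^2$ path give a limit of this form. For such data $C_2$ is unnecessary, and \emph{NI} with a complete list succeeds only when the velocity limit has no effect on the optimum.
\end{remark}

\begin{remark}
Steps 1--2 use only that the output is feasible and is assembled from forward $\beta$-profiles and backward $\alpha$-profiles issued from the points $(\sigma,\omega(\sigma))$. So $C^*$ forces failure of every variant with this feature. The converse concerns the run-and-test form, which continues after a step that does not connect.
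\end{remark}

A failure may be caused by a notch missing from the list, or by an optimum that is not bang-bang. The next property separates the two causes.

\begin{property}\label{slide}
Assume (H1)--(H3) and that a feasible trajectory exists. Then $S=\emptyset$ if and only if $X_K\le W$. If $S\neq\emptyset$, NI fails for every finite list. If $S=\emptyset$, it succeeds for every complete list containing $K$. In particular, if $K=\emptyset$, then $C_1$ holds if and only if the optimum has a sliding arc.
\end{property}

\begin{proof}
Let $S=\emptyset$ and $X(s)<X_K(s)$, so that $X(s)<M(s)$. If $X(s)<W(s)$, then $X$ is an arch near $s$ by \emph{Property \ref{arch}}(i). Otherwise $W(s)<X_K(s)$, so $s\notin K$ and \emph{Property \ref{dagger}}(ii) gives the same conclusion. By \emph{Property \ref{arch}}(iii), $X_K=X\le W$.

Conversely, $X_K\le W$ implies $X=X_K$. A point of $S$ is not a notch, so $X$ would be an arch near it by \emph{Property \ref{arch}}(i). This contradicts $a<X'<b$ there. The statements on \emph{NI} follow from \emph{Property \ref{main}} and Step 1 of its proof.
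\end{proof}

We finally measure the failure, allowing switches anywhere in the admissible region. Let $\Delta_n$ be the infimum of the excess time
\[
\mathcal E(x)=\int_0^{s_e}\bigl(x^{-1/2}-X^{-1/2}\bigr)\,ds
\]
over all feasible trajectories consisting of at most $n$ arches, with $\inf\emptyset=\infty$.

\begin{property}\label{loss}
Assume (H1)--(H3) and that a feasible trajectory exists. Then $n\Delta_n\to\Lambda$ as $n\to\infty$, where
\begin{equation}\label{Lambda}
\Lambda=\left(\int_S\sqrt{\frac{(\beta-VV')(VV'-\alpha)}{2(\beta-\alpha)V^3}}\;ds\right)^{2}
\end{equation}
and $\alpha,\beta$ are evaluated at $\dot s=V(s)$. The constant $\Lambda$ is finite, and it is positive if and only if $S\ne\emptyset$.
\end{property}

The optimization of a mesh density in Step 2 below is a standard device in approximation with free knots \cite{McClure}.

\begin{proof}
Put $\mu=b(s,X)-X'$, $\nu=X'-a(s,X)$ and
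\[
\gamma=\frac{\mu\nu}{4(\mu+\nu)X^{3/2}},
\]
with $\gamma=0$ where $\mu\nu=0$. By \emph{Property \ref{dagger}}(i), $\gamma=0$ a.e.\ outside $S$. On $S$ it is positive, continuous and bounded, and $\Lambda=(\int\sqrt\gamma\,ds)^2$.

\emph{Step 1: Construction of a bang-bang trajectory.}

Put $t_0=0$ if $\dot s_0>0$. Otherwise take $t_0>0$ so small that $X<U$ on $[0,t_0]$. Choose $t_1>t_0$ likewise at the other end, and let $J=[t_0,t_1]$. Then $X>0$ on $J$ and $S\subset J$. By \emph{Property \ref{arch}}, $X$ is an arch on $[0,t_0]$ and on $[t_1,s_e]$.

Let $\rho>0$ be continuous on $J$ with integral one, and divide $J$ into $n$ cells of $\rho$-mass $1/n$. On a cell $[t,t']$, take solutions of
\begin{align*}
z'&=a(s,\min(z,X)),& z(t)&=X(t),\\
y'&=b(s,\min(y,X)),& y(t')&=X(t').
\end{align*}
For nonnegative states the right sides are bounded, measurable in $s$ and continuous in the state. By Carath\'eodory's existence theorem, positive solutions exist on every cell once $n$ is large.

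Where $z>X$ we have $z'=a(s,X)\le X'$ a.e., so $z\le X$. Symmetrically, $y\le X$. Thus $z$ is an $\alpha$-profile and $y$ is a $\beta$-profile. They meet, since $z(t)\ge y(t)$ and $z(t')\le y(t')$. Follow $z$ and then $y$ on each cell, and keep $X$ outside $J$. This gives a feasible trajectory $x_n$ with at most $n+3$ arches.

\emph{Step 2: The upper bound.}

Let $d_n(s)$ be the length of the cell $[t,t']$ containing $s$, and let $e_n(s)$ be the excess time on that cell. Then
\begin{equation}\label{sum}
n\,\mathcal E(x_n)=\int_J\frac{e_n}{d_n^2}\;nd_n\,ds.
\end{equation}
Both factors are uniformly bounded, because $0\le X-x_n=O(d_n)$. Also $nd_n\to1/\rho$.

Fix $\eta>0$ and an interior point $s$ of $J$, not a knot, at which $X'(s)$ exists and lies in $F(s,X(s))$. By the semicontinuity in \emph{Property \ref{comp}}(i), for large $n$ the slopes of $x_n$ on the cell of $s$ lie in $[X'(s)-\nu_\eta,X'(s)+\mu_\eta]$, where $\mu_\eta=\mu(s)+\eta$ and $\nu_\eta=\nu(s)+\eta$. Since $X$ is differentiable at $s$, we get, uniformly for $r\in[t,t']$,
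\[
X(r)-x_n(r)\le\min\{\nu_\eta(r-t),\,\mu_\eta(t'-r)\}+o(d_n).
\]
The triangle on the right has area $d_n^2\mu_\eta\nu_\eta/(2(\mu_\eta+\nu_\eta))$. For $0<x\le X$,
\begin{equation}\label{cvx}
\frac{X-x}{2X^{3/2}}\le x^{-1/2}-X^{-1/2}\le\frac{X-x}{2x^{3/2}}.
\end{equation}
Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup e_n/d_n^2\le\gamma$ a.e. The reverse Fatou lemma applied to (\ref{sum}) yields
\[
\limsup_{n\to\infty}n\Delta_n\le\int_J\gamma/\rho\,ds.
\]
For $\varepsilon>0$, take uniformly bounded continuous functions $\varphi_i\ge\varepsilon$ converging a.e.\ to $\sqrt\gamma+\varepsilon$, and put $\rho=\varphi_i/\int_J\varphi_i$. The right side then has a limit not exceeding $(\sqrt\Lambda+\varepsilon s_e)\sqrt\Lambda$. Hence $\limsup n\Delta_n\le\Lambda$.

\emph{Step 3: The lower bound.}

Now let $x_n$ be any feasible trajectories with at most $n$ arches and $\mathcal E(x_n)\le\Delta_n+n^{-2}$. By Step 2 and (\ref{cvx}), $x_n\to X$ in $L^1$. The $x_n$ have a common Lipschitz constant, so the convergence is uniform.

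Take disjoint compact intervals $I_1,\dots,I_m\subset S$ and constants $0<\mu_i<\min_{I_i}\mu$, $0<\nu_i<\min_{I_i}\nu$. Let $D=X-x_n\ge0$. By continuity of $a$ and $b$, for large $n$ we have on $I_i$ that $D'\ge\nu_i$ along the $\alpha$-profiles of $x_n$ and $D'\le-\mu_i$ along its $\beta$-profiles.

The peaks of $x_n$ cut $I_i$ into $n_i$ parts, with $\sum n_i\le n+m$. Each part is an $\alpha$-profile of length $d_1\ge0$ followed by a $\beta$-profile of length $d_2\ge0$. Since $D\ge0$ at both ends of the part, its integral over the part is at least
\[
\frac{\nu_id_1^2+\mu_id_2^2}{2}\ge\frac{\mu_i\nu_i}{2(\mu_i+\nu_i)}(d_1+d_2)^2.
\]
Put $\gamma_i=\mu_i\nu_i/(4(\mu_i+\nu_i)\max_{I_i}X^{3/2})$. By (\ref{cvx}) and two applications of the Cauchy--Schwarz inequality,
\[
\mathcal E(x_n)\ge\sum_i\frac{\gamma_i|I_i|^2}{n_i}
\ge\frac{\bigl(\sum_i\sqrt{\gamma_i}\,|I_i|\bigr)^2}{n+m}.
\]
Since $\mu,\nu,X$ are continuous on the open set $S$, the sum $\sum\sqrt{\gamma_i}|I_i|$ can be made arbitrarily close to $\int_S\sqrt\gamma\,ds$. Hence $\liminf n\Delta_n\ge\Lambda$.
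\end{proof}

\section{Examples}

\subsection{Model}

We use the unicycle model of \cite{Shen} on a path for which everything can be computed by hand. The curvature is $\kappa(s)=s-1$ on $[0,2]$, and the motion is from rest to rest. The linear and angular accelerations are bounded in absolute value by $1/2$ and $2$. In terms of $x$,
\[
|x'|\le1,\qquad |\tfrac12(s-1)x'+x|\le2.
\]
Then $M=2+|s-1|/2$. For $0\le x\le3/2$ we have $a=-1$ and $b=1$, so $T^2=\min(s,2-s)$. There are no knots or tangent points, and the inflection point $s=1$ is the only zero-inertia point. The classical list $\Sigma=\{1\}$ is complete.

\subsection{Results}

\emph{Case 1: Failure without $C_2$.} Let $V\equiv v$ with $0<v<\sqrt2$. The zero-inertia point lies on $MVC^\dagger$, so \cite[Property 6]{Shen} does not apply. Since $K=\emptyset$, \emph{Property \ref{main}} shows that \emph{NI} fails exactly when $v<1$. In that range $S=(v^2,2-v^2)$ and
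\[
\Lambda=\frac{(1-v^2)^2}{2v^3}.
\]
As a check, replace the sliding arc by $n$ decelerate--accelerate pairs of length $d=2(1-v^2)/n$. Each takes time
\[
4\Bigl(v-\sqrt{v^2-d/2}\Bigr)=\frac dv+\frac{d^2}{8v^3}+O(d^3),
\]
so the total excess is $\Lambda/n+O(n^{-2})$.

\emph{Case 2: Success despite $C_1$.} Let $W=1/2+c|s-1|$ with $0<c\le2$. Then $C_1$ holds, $N=K=\{1\}$, and
\[
X_N=\min(s,\ 2-s,\ 1/2+|s-1|).
\]
By \emph{Property \ref{main}}, \emph{NI} succeeds exactly when $c\ge1$. Hence $C^*$ cannot be replaced by $C_1$ in general.

\emph{Case 3: A failure that can be repaired.} Let $W=1/2+2|s-0.9|$. Now $K=\{0.9\}$ and $N=\emptyset$. Since $C_1$ holds, \emph{NI} fails with the classical list. However,
\[
X_K=\min(s,\ 2-s,\ 1/2+|s-0.9|)\le W.
\]
By \emph{Property \ref{slide}}, the optimum is bang-bang and the list $\{0.9,1\}$ finds it.

\section{Conclusion}

Under (H1)--(H3) and with a complete list, the run-and-test form of \emph{NI} succeeds exactly when the torque-only optimum, capped at the listed notches, exists and respects the velocity limit. Capping at all notches decides whether the optimum of a feasible problem has a sliding arc. When it has one, the least time lost with $n$ arches is asymptotic to $\Lambda/n$, with $\Lambda$ given by (\ref{Lambda}). The results concern exact integration of constraints of the form (\ref{con}); discretization errors and viscous friction are not treated.

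\section*{Appendix}

\subsection*{A. Proof of Property \ref{comp}}

(i) Work on one piece. By (H2) and compactness, $\max_iA_i$ and $-\min_iA_i$ are bounded below by a positive constant. This gives $L$.

Call $(x,u)$ \emph{strict} at $s$ if it satisfies all inequalities defining $F(s,x)$ strictly. This is an open condition in $(s,x,u)$. By (H2) and compactness, there is $\delta\in(0,1]$ with $F(s,x)\ne\emptyset$ for all $s$ and all $|x|\le\delta$. In particular $M>0$.

The set $\{(s,x,u):u\in F(s,x)\}$ is closed, and it is convex for each fixed $s$. Together with the bound on $u$, this shows that $F(s,x)\neq\emptyset$ for all finite $x\in[-\delta,M(s)]$. It also shows that $M$ and $b$ are upper semicontinuous and $a$ is lower semicontinuous.

Let $0\le x<M(s)$. A convex combination of a strict pair $(0,u_0)$ with an admissible pair whose first coordinate exceeds $x$ gives a strict pair $(x,u)$. Hence $a<b$, and by convexity $(x,u)$ is strict for every $u\in(a,b)$. Openness now gives the opposite semicontinuity of $M$ at $s$, and of $a$ and $b$ at $(s,x)$.

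(ii) Take $L,\delta$ valid on all pieces, and let $R\ge1$ bound $x$ and $y$. The function $b(s,\cdot)$ is concave. So for a.e.\ $s$ with $x(s)>y(s)$,
\[
\frac{b(s,x)-b(s,y)}{x-y}\le\frac{b(s,y)-b(s,-\delta)}{y+\delta}\le L_R,
\]
where $L_R=2L(1+R)/\delta$. If $y$ is a $\beta$-profile, the function $w=\max(x-y,0)$ therefore satisfies $w'\le L_Rw$ a.e., and $w(t)=0$. Gronwall's inequality gives $w=0$. If $y$ is an $\alpha$-profile, convexity of $a(s,\cdot)$ gives $w'\ge-L_Rw$, and we argue backward from $t'$. \qed

\subsection*{B. Proof of Property \ref{great}}

By \emph{Property \ref{comp}}(i) and Gronwall's inequality, trajectories have a common bound and a common Lipschitz constant. The maximum of two motions is a motion, since their derivatives agree a.e.\ where their values agree. Using a countable dense set of path coordinates, we see that the supremum of the trajectories with $x\le W$ on $E$ is the uniform limit of an increasing sequence of them. The derivatives converge weak-$*$ in $L^\infty$. The constraints are affine in $(x,x')$, so they pass to the limit. End values, positivity and the bound on $E$ are also preserved. \qed

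\subsection*{C. Proof of Property \ref{arch}}

(i) Choose an open box $Q$ around $(s,X_E(s))$ that lies in $\{0<x<M\}$, and in which $x<W$ over $E$. Let $[t,t']$ be a short interval around $s$. Carath\'eodory's theorem gives a $\beta$-profile $y$ with $y(t)=X_E(t)$ and an $\alpha$-profile $z$ with $z(t')=X_E(t')$, both defined on $[t,t']$ with graphs in $Q$. By comparison, $y,z\ge X_E$. So $y(t)\le z(t)$ and $y(t')\ge z(t')$, and the two profiles meet. Replacing $X_E$ on $[t,t']$ by the resulting arch gives a trajectory that is at least $X_E$ and obeys the bound on $E$. By maximality it equals $X_E$.

(ii) Since $a<b$ along $x$, we can define $\chi=0$ where $x'=b$ and $\chi=1$ where $x'=a$. Up to null sets, $\chi$ is nondecreasing near each point. It is therefore nondecreasing on $(t,t')$.

(iii) Suppose that $(t,t')$ is a component of $\{x<\tilde x\}$. On it $x<M$, so $x$ is an arch on $[t,t']$ by (ii). The two trajectories agree at $t$ and $t'$. Comparison from each end toward the peak gives $\tilde x\le x$ on $[t,t']$, a contradiction. \qed

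\subsection*{D. Proof of Property \ref{tang}}

Near $s$ no $A_i$ vanishes. So $a,b$ are continuous and Lipschitz in $x$, and $F\ne\emptyset$ exactly where $a\le b$. It follows that $a=b$ at $(s,M(s))$. Since $a\le x'\le b$ a.e., $x$ is differentiable at $s$ with this common value as derivative.

Take two rows that attain $b$ and $a$ at $(s,M(s))$. The difference of the slope bounds they impose is affine in $x$. At $s$ it is positive for $x=0$, by (H2), and zero for $x=M(s)$. Its root $\widehat M$ is therefore $C^1$ near $s$, and $x\le M\le\widehat M$ with equality at $s$. Hence $\widehat M'(s)=x'(s)$, and $M$ has the same derivative at $s$. So $s$ is a tangent point.

If all points near $s$ are tangent points, then $M$ is $C^1$ there with $M'=a(\cdot,M)=b(\cdot,M)$. Thus $|(x-M)'|\le c|x-M|$ a.e.\ near $s$ for some constant $c$. Gronwall's inequality gives $x=M$ near $s$. \qed

\subsection*{E. Proof of Property \ref{dagger}}

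(i) Discard the knots, breakpoints and zero-inertia points. Where $X=M$, we have $a=b$ by \emph{Property \ref{tang}}. Where $X<U$, \emph{Property \ref{arch}}(i) applies.

At almost every remaining $s$, we have $X=W<M$ and $X'=W'\in[a,b]$, and $s$ is a limit from both sides of points where $X=W$. Suppose $a<W'<b$ at such an $s$. By continuity, $W$ is a motion near $s$. Replacing $X$ by $W$ between two nearby contact points on either side of $s$ gives a feasible trajectory. By maximality $X=W$ near $s$, so $s\in S$.

(ii) Since $s$ is not a notch, $a$ and $b$ are continuous at $(s,X(s))$, with $a<b$. Choose $k\in\mathbb R$, $\theta>0$ and an open box $Q\subset\{0<x<M\}$ around this point such that
\[
a<k-\theta<k+\theta<b\quad\text{on }Q.
\]
Every Lipschitz function with graph in $Q$ and slopes in $[k-\theta,k+\theta]$ is then a motion. Let $I$ be an open interval around $s$ that contains no notch and over which the graph of $X$ lies in $Q$. By (i), $X'\in\{a,b\}$ a.e.\ on $I$. It suffices to exclude points $s_1<s_2$ of $I$ with $X'=a$ at $s_1$ and $X'=b$ at $s_2$.

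Suppose such points exist. Let $\lambda$ be the highest line of slope $k$ with $\lambda\le X$ on $[s_1,s_2]$. Since $X'(s_1)<k<X'(s_2)$, we have $\lambda<X$ at both ends.

If $\lambda<W$ on $[s_1,s_2]$, replace $X$ there by $\max(X,\lambda+\varepsilon)$. For small $\varepsilon>0$ this is a feasible trajectory exceeding $X$ somewhere, which is impossible. Hence $\lambda(t)=X(t)=W(t)$ for some $t\in(s_1,s_2)$.

As $t$ is not a notch, $W$ is continuous at $t$ and $W'(t-)\ge W'(t+)$. As $W-\lambda$ has a local minimum at $t$, also $W'(t-)\le k\le W'(t+)$. So $W$ is $C^1$ near $t$ with $W'(t)=k$. For small $\varepsilon>0$, the function
\[
z(r)=\min\{W(r),\ \lambda(r)+\theta(\varepsilon-|r-t|)\}
\]
on $[t-\varepsilon,t+\varepsilon]$ has graph in $Q$ and slopes in $[k-\theta,k+\theta]$. It satisfies $z\le W$, and $z\le\lambda\le X$ at both ends. Replacing $X$ by $\max(X,z)$ on this interval gives a feasible trajectory, so $X\ge z$. But $z=W$ near $t$. Hence $X=W<M$ and $a<W'<b$ near $t$, which contradicts $S=\emptyset$. \qed

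\end{document}
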